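\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\D}{D}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PPP}{\mathcal{P}}
\newcommand{\bbbr}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{local}{Locality Theorem}
\newtheorem*{hedge}{Exponential Weights Theorem}

\title{Defensive forecasts can be half deterministic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  When Sceptic's bets depend on the forecast discontinuously,
  Forecaster has to randomize.
  We ask what share of the probability mass in his forecast must be placed at random,
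  if the rest follows a measure chosen before the draw.
  On every compact outcome space he can, at negligible cost,
  keep this share essentially below a uniform random variable on $[0,1]$.
  With $m$ outcomes and fixed accuracy,
  polynomially many evaluations of Sceptic's move suffice for this.
  The uniform law is optimal if the outcome space is infinite,
  and asymptotically optimal if Forecaster is limited to $2^{m/\log m}$ evaluations.
  In both cases the exact price of a mean share $x<1/2$
  is a factor of $1/(2x)$ in Sceptic's expected capital.
\end{abstract}

\section{Introduction}

Foster and Vohra \cite{FV} showed that randomized forecasts
can be calibrated on every sequence of outcomes.
Sandroni \cite{Sandroni} and Vovk and Shafer \cite{VS}
extended this to general tests by means of the minimax theorem.
Kakade and Foster \cite{KF} obtained calibration while randomizing only between nearby forecasts,
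and Vovk \cite{Vovk} did the same for a general Sceptic and a compact outcome space,
with ``nearby'' understood in the weak$^*$ topology.
The last two results rest on fixed-point theorems.

Foster and Hart \cite{FH} organize the subject around this division
into minimax procedures and fixed-point procedures,
the almost deterministic forecasts belonging to the second kind.
The division is also computational.
Procedures of the first kind run in polynomial time \cite{EVI,FP},
but nothing makes the forecasts that they mix resemble each other.
Fixed points require exponentially many function evaluations
once the accuracy is a sufficiently small constant \cite{HPV,Babichenko};
for a hardness result about calibration itself see \cite{HK}.

This note asks how much determinism is available on the minimax side.
Write the random forecast as $p=(1-\rho)q+\rho r$,
where the probability measure $q$ is chosen before the draw,
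and the probability measure $r$ and the number $\rho\in[0,1]$ are random.
We call $\rho$ the \emph{random share} of the forecast.
For a finite outcome space Vovk's theorem makes $\rho$ as small as we please,
but gives no efficient way of doing so.
For an infinite outcome space it says nothing about $\rho$,
since weak$^*$ neighbours can be mutually singular.
We have not found either question in the literature,
and they turn out to have the same answer.

Theorem \ref{thm:uniform} says that Forecaster can always keep $\rho$
essentially below a uniform random variable on $[0,1]$,
so that on average half of his forecast is deterministic.
Theorem \ref{thm:infinite} shows that this is optimal
on every infinite compact space.
Theorems \ref{thm:algorithm} and \ref{thm:queries} are their counterparts for $m$ outcomes:
one half is attained with polynomially many evaluations of Sceptic's move,
and $2^{m/\log m}$ evaluations do not attain any smaller constant.
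We also find the exact price of every smaller share.
If randomness is measured in total variation instead,
we find the price exactly for the diameter on infinite spaces,
and to within a constant factor for the mean distance when evaluations are limited.

The main ideas of Section \ref{sec:half} are already visible
when the outcome space is a convergent sequence together with its limit.

\section{Half-deterministic defensive forecasting}\label{sec:half}

The outcome space $\Omega$ is a non-empty compact Hausdorff space,
and a \emph{forecast} is an element of the set $\PPP(\Omega)$
of Baire probability measures on it.
We write $\ip{g}{p}$ for $\int g\,\dd p$
and $\dist(p,q):=\sup_A|p(A)-q(A)|$ for the total variation distance.
Put
\[
  \rho(p\mid q):=\min\{x\in[0,1] : p\ge(1-x)q\}.
\]
Thus $\rho(p\mid q)\le x$ means that $p$ is an $x$-contamination of $q$
in the sense of Huber \cite{Huber}.

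A \emph{randomized forecast} is a probability measure $P$ on $\PPP(\Omega)$
with finite support $\D(P)$.
Its \emph{mean} and \emph{maximal random shares} are
\[
  \bar\rho(P):=\inf_q\int\rho(p\mid q)\,P(\dd p),
  \qquad
  \rho^*(P):=\inf_q\max_{p\in\D(P)}\rho(p\mid q).
\]
All diameters will be taken with respect to $\dist$.
The definitions give $\dist(p,q)\le\rho(p\mid q)$,
$\bar\rho(P)\le\rho^*(P)$, and $\diam\D(P)\le\rho^*(P)$.

We consider the randomized game of \cite{Vovk} with one extra rule,
a bound $x\in(0,1]$ on the mean random share.

\bigskip
\noindent\textsc{Randomized game with mean share $x$}

\smallskip
\noindent\textbf{Protocol:}
The initial capitals of Sceptic and Forecaster are $\K_0=\F_0=1$.
Round $n=1,2,\ldots$ consists of the following steps.
\begin{enumerate}\itemsep0pt
\item
  Sceptic chooses $S_n:\Omega\times\PPP(\Omega)\to[-\K_{n-1},\infty)$
  such that, for every $p$, the function $S_n(\cdot,p)$ is continuous
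  and $\ip{S_n(\cdot,p)}{p}\le0$.
\item
  Forecaster chooses a randomized forecast $P_n$ with $\bar\rho(P_n)\le x$.
\item
  Reality chooses $\omega_n\in\Omega$.
\item
  Forecaster chooses $f_n:\D(P_n)\to[-\F_{n-1},\infty)$ with $\int f_n\,\dd P_n\le0$.
\item
  Random Number Generator chooses $p_n\in\D(P_n)$.
\item
  The capitals become
  $\K_n:=\K_{n-1}+S_n(\omega_n,p_n)$ and $\F_n:=\F_{n-1}+f_n(p_n)$.
\end{enumerate}
\noindent\textbf{Winner:}
Forecaster, provided $\sup_n\K_n<\infty$ or $\F_n\to\infty$.
\bigskip

All moves are public.
The function $f_n$ is Forecaster's test of the draw,
so he loses only if Sceptic becomes rich while the draws look honest.

Most of the work concerns a single round, with Sceptic's capital scaled to $1$.
A \emph{bet} is a family $E=(E_p)_{p\in\PPP(\Omega)}$
of continuous functions $E_p:\Omega\to[0,\infty)$ satisfying $\ip{E_p}{p}\le1$.
The dependence on $p$ is arbitrary.
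Sceptic's \emph{gain} against $P$ is
\[
  G(E,P):=\max_{\omega\in\Omega}\int E_p(\omega)\,P(\dd p).
\]
Applying Corollary 1 of \cite{Vovk} to the first round gives the following.

\begin{local}
  Let $\Omega$ be finite.
  For every bet $E$ and every $\epsilon>0$ there is a randomized forecast $P$
  with $G(E,P)\le1+\epsilon$ and $\diam\D(P)\le\epsilon$.
\end{local}

The pointwise minimum of the forecasts in this $\D(P)$
has mass at least $1-|\Omega|\epsilon$,
and so $\rho^*(P)\le|\Omega|\epsilon$.
Our first theorem needs no assumption on the size of $\Omega$.

\begin{theorem}\label{thm:uniform}
  For every bet $E$, every $b\in(0,1]$, and every $\epsilon>0$
  there are a forecast $q$ and a randomized forecast $P$ such that:
  \begin{itemize}
  \item $G(E,P)\le(1+\epsilon)/b$;
  \item $\rho(p\mid q)\le b$ for all $p\in\D(P)$;
  \item $P\{p : \rho(p\mid q)\le u+\epsilon\}\ge u/b$ for all $u\in[0,b]$.
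  \end{itemize}
  In particular, $\bar\rho(P)\le b/2+\epsilon$.
\end{theorem}

The content is in the last item, and the main case is $b=1$.
There Sceptic gains almost nothing,
and yet, for example, about one forecast in ten
has $90\%$ of its mass in a position known before the draw.

To state the converse, call a non-increasing function $\phi:[0,\infty)\to[0,\infty)$
a \emph{profile} if it vanishes on $(1,\infty)$ and $\int_0^1\phi(u)\,\dd u\le1$.
These are the bounded calibrators of \cite{VW},
which convert p-values into betting scores.
The next theorem says that Sceptic can collect on the random share
as if it were a p-value.

\begin{theorem}\label{thm:infinite}
  Let $\Omega$ be infinite, $\phi$ be a profile, and $\delta\in(0,1]$.
  There is a bet $E$, bounded by $\phi(0)$,
  such that, for all randomized forecasts $P$ and all forecasts $q$,
  \[
    G(E,P)\ge\int\phi\bigl(\rho(p\mid q)+\delta\bigr)P(\dd p)
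    \quad\text{and}\quad
    G(E,P)\ge\phi\bigl(\diam\D(P)+\delta\bigr).
  \]
\end{theorem}

The \emph{price} of a constraint on $P$ is $\sup_E\inf_P G(E,P)$,
where $P$ ranges over the randomized forecasts that satisfy the constraint.

\begin{corollary}\label{cor:price}
  Let $\Omega$ be infinite and $x\in(0,1]$.
  \begin{itemize}
  \item The price of $\bar\rho(P)\le x$ is $\max(1,1/(2x))$.
  \item The price of $\rho^*(P)\le x$ is $1/x$,
    and so is the price of $\diam\D(P)\le x$.
  \end{itemize}
\end{corollary}

In particular, the weak$^*$ topology in Vovk's theorem
cannot be replaced by total variation on any infinite compact space:
no bound on the diameter below the trivial bound $1$ comes for free.

We begin the proofs with some notation.
It is enough to prove Theorem \ref{thm:uniform} for $b<1$,
since the case $b=1$ follows by taking $b$ close to $1$ and decreasing $\epsilon$.
Choose an integer $J$ so large that $\beta:=(1-b)^{1/J}$ satisfies $1-\beta\le\epsilon$,
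and then an integer $T>J/\epsilon$.
Set
\[
  V:=\frac{1+J/T}{b}<\frac{1+\epsilon}{b},
  \qquad
  a_j:=\frac{(1-\beta)\beta^{j-1}}{b}
  \quad(j=1,\ldots,J).
\]
The $a_j$ sum to $1$.
A \emph{ladder over $q$} is a sequence of forecasts $(p_1,\ldots,p_J)$
with $p_j\ge\beta^jq$ for all $j$.
We identify it with the randomized forecast that gives weight $a_j$ to $p_j$,
and call the function $\sum_ja_jE_{p_j}$ its \emph{payoff}.

Every mixture of ladders over the same $q$
satisfies the last two items of Theorem \ref{thm:uniform}.
Indeed, put $u_j:=1-\beta^j$.
The first $j$ members of a ladder have $\rho(\cdot\mid q)\le u_j$
and total weight $u_j/b$,
and the sequence $0=u_0<\cdots<u_J=b$ has steps of at most $\epsilon$.
What remains is to find a suitable $q$.
We look for it along an averaging iteration of Mann's type \cite{Mann}.

\begin{lemma}\label{lem:chain}
  Let $q_1,\mu_1,\ldots,\mu_T$ be forecasts, put $\mu_t:=q_1$ for $t>T$, and define
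  \begin{equation}\label{eq:chain}
    q_{t+1}:=\beta q_t+(1-\beta)\mu_t.
  \end{equation}
  For every $t$, the sequence $(q_{t+1},\ldots,q_{t+J})$ is a ladder over $q_t$.
  For some $t\le T$, its payoff $g_t$ satisfies $\ip{g_t}{\mu_t}\le V$.
\end{lemma}

\begin{proof}
  The first statement follows from $q_{t+1}\ge\beta q_t$.
  Unfolding \eqref{eq:chain} gives $q_s\ge b\sum_j a_j\mu_{s-j}$,
  where the sum is over $j\in\{1,\ldots,J\}$ with $1\le s-j\le T$.
  Since $E_{q_s}\ge0$, grouping the terms by $s=t+j$ yields
  \[
    \sum_{t=1}^T\ip{g_t}{\mu_t}
    =\sum_{t=1}^T\sum_{j=1}^Ja_j\ip{E_{q_{t+j}}}{\mu_t}
    \le\frac1b\sum_{s=2}^{T+J}\ip{E_{q_s}}{q_s}
    \le\frac{T+J}{b}
    =TV.
    \qedhere
  \]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:uniform}]
  Put $V':=(1+\epsilon)/b$,
  and suppose that for no $q$ is there a mixture of ladders over $q$ with gain below $V'$.
  Then, for each $q$, the convex hull of the payoffs of the ladders over $q$
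  is disjoint from the open convex set $\{g\in C(\Omega):\max g<V'\}$.
  Separate the two sets by a non-zero continuous linear functional,
  bounded above on the open set.
  That set is stable under subtracting non-negative functions,
  so the functional is positive.
  After normalization it is, by the Riesz theorem, a forecast $\mu(q)$, and
  \[
    \ip{g}{\mu(q)}\ge V'
    \quad\text{for the payoff $g$ of every ladder over $q$}.
  \]
  Start from any $q_1$ and run \eqref{eq:chain} with $\mu_t:=\mu(q_t)$ for $t\le T$.
  Then $\ip{g_t}{\mu_t}\ge V'>V$ for all $t\le T$,
  which contradicts Lemma \ref{lem:chain}.
\end{proof}

In the next proof Sceptic bets on a tail whose position depends on the forecast,
a device familiar from non-manipulable tests \cite{OS}.
He has to truncate the tail to keep his move continuous.

\begin{proof}[Proof of Theorem \ref{thm:infinite}]
  An infinite Hausdorff space contains pairwise disjoint non-empty open sets $U_1,U_2,\ldots$\,.
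  Choose points $y_t\in U_t$ and, by Urysohn's lemma,
  continuous $h_t:\Omega\to[0,1]$ that vanish outside $U_t$ and have $h_t(y_t)=1$.
  Put
  \[
    H_p(t):=\sum_{s\ge t}\ip{h_s}{p}.
  \]
  This is the $p$-integral of a function with values in $[0,1]$,
  so $|H_p(t)-H_q(t)|\le\dist(p,q)$.
  It decreases to $0$ as $t\to\infty$.
  Let $\ell(p)$ be the least $t\ge1$ with $H_p(t)\le\delta^2$, and set
  \[
    E_p:=\sum_{t=1}^{\ell(p)}\phi(H_p(t))\,h_t.
  \]
  This function is continuous and bounded by $\phi(0)$.
  As $\phi$ is non-increasing,
  \begin{equation}\label{eq:fair}
    \ip{E_p}{p}
    \le\sum_t\phi(H_p(t))\bigl(H_p(t)-H_p(t+1)\bigr)
    \le\int_0^1\phi(u)\,\dd u\le1.
  \end{equation}

  Given $q$, let $\tau$ be the least $t\ge1$ with $H_q(t)\le\delta$.
  We claim that $E_p(y_\tau)\ge\phi(\rho(p\mid q)+\delta)$ for every $p$.
  If $\rho(p\mid q)>1-\delta$, the right-hand side is zero.
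  Otherwise $p\ge\delta q$, so $H_p(t)>\delta^2$ for $t<\tau$, and $\ell(p)\ge\tau$.
  Hence $E_p(y_\tau)=\phi(H_p(\tau))$,
  and the claim follows from $H_p(\tau)\le\dist(p,q)+\delta$.
  Integrating the claim gives the first inequality.

  For the second, let $\tau:=\min_{p\in\D(P)}\ell(p)$.
  Every $p\in\D(P)$ has $\ell(p)\ge\tau$ and $H_p(\tau)\le\diam\D(P)+\delta^2$,
  and therefore $E_p(y_\tau)\ge\phi(\diam\D(P)+\delta)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:price}]
  For the upper bounds, apply Theorem \ref{thm:uniform} with $\epsilon\to0$,
  taking $b$ slightly below $\min(1,2x)$ in the first item and $b=x$ in the second.
  The bet $E\equiv1$ shows that every price is at least $1$.
  For $x<1/2$ the profile
  \begin{equation}\label{eq:triangle}
    \phi(u):=\frac{(2x-u)^+}{2x^2}
  \end{equation}
  is convex and continuous.
  By Theorem \ref{thm:infinite} and Jensen's inequality,
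  $\bar\rho(P)\le x$ implies $G(E,P)\ge\phi(x+\delta)$,
  which tends to $1/(2x)$ as $\delta\to0$.
  For the second item with $x<1$,
  take for $\phi$ the uniform density on $[0,x+\delta]$ and let $\delta\to0$.
\end{proof}

\begin{corollary}\label{cor:game}
  Forecaster can force a win in the randomized game with mean share $x$
  if and only if $\Omega$ is finite or $x\ge1/2$.
\end{corollary}

\begin{proof}
  Suppose that $\Omega$ is finite or $x\ge1/2$.
  By the Locality Theorem or Theorem \ref{thm:uniform},
  the price of $\bar\rho(P)\le x$ is $1$,
  and we can argue as in \cite{VS,Vovk}.
  Fix $\epsilon>0$.
  Since $1+S_n/(\K_{n-1}+1)$ is a bet,
  Forecaster has a legal $P_n$ with $\int S_n(\omega,p)P_n(\dd p)\le\epsilon2^{-n}$ for all $\omega$.
  The moves
  \[
    f_n(p):=\frac{S_n(\omega_n,p)-\epsilon2^{-n}}{1+\epsilon}
  \]
  give $(1+\epsilon)\F_n=\K_n+\epsilon2^{-n}$.
  So they are legal, and $\F_n$ is unbounded whenever $\K_n$ is.
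  Now keep the same $P_n$, and mix with weights $2^{-k}$, $k\ge1$,
  the versions of these moves that stop once $\F_n\ge2^k$.
  Each version that has stopped contributes at least $1$ to the new capital,
  which therefore tends to infinity whenever $\K_n$ is unbounded.

  Suppose that $\Omega$ is infinite and $x<1/2$.
  The profile \eqref{eq:triangle} provides a bet $E\le1/x$ and a constant $v>1$
  with $G(E,P)\ge v$ for all legal $P$.
  Fix a strategy for Forecaster.
  Let Sceptic play $S_n(\omega,p):=\lambda\K_{n-1}(E_p(\omega)-1)$
  with a small constant $\lambda>0$,
  let Reality choose an outcome attaining $G(E,P_n)$,
  and let $p_n$ be drawn from $P_n$.
  The resulting tree of plays is finitely branching.
  The increments of $\ln\K_n$ are bounded and,
  as $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$,
  their conditional means are at least $\lambda(v-1)-\lambda^2/x^2>0$.
  By the strong law for martingales, $\K_n\to\infty$ almost surely.
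  The non-negative supermartingale $\F_n$ is almost surely bounded.
  So there is a play that Forecaster loses.
\end{proof}

\section{Efficient defensive forecasting}\label{sec:efficient}

From now on $\Omega$ has $m\ge2$ elements,
and Forecaster learns about the bet only by evaluating it.
A \emph{query} is a forecast $p$, and its answer is the whole vector $E_p\in\bbbr^{\Omega}$.
A \emph{procedure} makes queries adaptively and then outputs one forecast.
It may use random numbers and unlimited computation.
Bets and procedures are assumed to be Borel.
We write $P$ for the law of the output.
It need not have finite support,
so the maximum in the definition of $\rho^*$ is read as an essential supremum.

\begin{theorem}\label{thm:algorithm}
  Fix $b\in(0,1]$ and $\epsilon>0$.
  A pair $(q,P)$ as in Theorem \ref{thm:uniform}
  can be found deterministically with a number of queries polynomial in $m$.
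\end{theorem}

\begin{theorem}\label{thm:queries}
  Fix a profile $\phi$ and $\delta\in(0,1]$.
  There is a sequence $\epsilon_m\to0$ with the following property.
  For every procedure making at most $2^{m/\log m}$ queries
  there is a bet $E$ on which the law $P$ of its output satisfies,
  for all forecasts $q$,
  \begin{align}
    G(E,P)&\ge\int\phi\bigl(\rho(p\mid q)+\delta\bigr)P(\dd p)-\epsilon_m,
    \label{eq:lower-share}\\
    G(E,P)&\ge\phi(\delta)\,P\{p:\dist(p,q)\le\delta/400\}-\epsilon_m.
    \label{eq:lower-tv}
  \end{align}
\end{theorem}

Notice that $q$ may depend on $E$ and need not be known to the procedure.

The \emph{$N$-query price} of a constraint on $P$ is the infimum of $\sup_EG(E,P)$
over the procedures that make at most $N$ queries
and satisfy the constraint on every bet.

\begin{corollary}\label{cor:queries}
  Let $x\in(0,1]$,
  and let $N=N(m)\le2^{m/\log m}$ grow faster than every polynomial.
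  As $m\to\infty$, the $N$-query price
  \begin{itemize}
  \item of $\bar\rho(P)\le x$ tends to $\max(1,1/(2x))$;
  \item of $\rho^*(P)\le x$ tends to $1/x$;
  \item of $\inf_q\int\dist(p,q)P(\dd p)\le x$
    has all its limit points between $1/(1600x)$ and $\max(1,1/(2x))$.
  \end{itemize}
\end{corollary}

\begin{proof}
  The upper bounds follow from Theorem \ref{thm:algorithm} as in Corollary \ref{cor:price},
  using $\dist\le\rho$ for the third item.
  All prices are at least $1$.
  For the remaining cases of the first two items,
  use \eqref{eq:lower-share} with the profile \eqref{eq:triangle}
  and with the uniform density on $[0,x+2\delta]$, and let $\delta\to0$.
  In the third item we may assume $\delta:=800x\le1$.
  By Markov's inequality, $\sup_qP\{p:\dist(p,q)\le2x\}\ge1/2$.
  Apply \eqref{eq:lower-tv} to the uniform density on $[0,\delta]$.
\end{proof}

With unlimited access to the bet all three prices would be $1$, by the Locality Theorem.
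So throughout a range of budgets from superpolynomial to almost exponential,
a large finite outcome space behaves like an infinite one.
Proposition \ref{prop:exponential} below shows that the range cannot be extended much.

The algorithm replaces the separation argument
by the following standard bound (\cite{CBL}, Theorem 2.2, rescaled).

\begin{hedge}
  Let $g_1,\ldots,g_R:\Omega\to[0,B]$,
  and let $\nu_i$ be the forecast proportional to $\exp(\lambda\sum_{k<i}g_k)$,
  where $\lambda:=B^{-1}\sqrt{8(\ln m)/R}$.
  Then
  \[
    \max_{\omega}\frac1R\sum_{i=1}^Rg_i(\omega)
    \le\frac1R\sum_{i=1}^R\ip{g_i}{\nu_i}+B\sqrt{\frac{\ln m}{2R}}.
  \]
\end{hedge}

We will run $T$ copies of this rule, each restarted whenever an earlier copy moves.
Such nesting is used in the swap-regret algorithms of \cite{DDFG,PR}.

\begin{proof}[Proof of Theorem \ref{thm:algorithm}]
  Assume $b<1$, and let $J,\beta,T,V$ be as in Section \ref{sec:half}.
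  Choose $\gamma\in(0,1)$ with $V(1/(1-\gamma)+\gamma)\le(1+\epsilon)/b$,
  and put $B:=Vm/\gamma$ and $R:=\lceil m^3/\gamma^4\rceil$.
  Let $q_1$ be the uniform forecast.
  We maintain lists of ladders $\Lambda_1,\ldots,\Lambda_T$, initially empty,
  and repeat the following step until some list has length $R$.
  \begin{enumerate}\itemsep0pt
  \item
    For each $t\le T$, let $\nu_t$ be the exponential weights forecast
    computed from the payoffs of the ladders in $\Lambda_t$,
    and put $\mu_t:=(1-\gamma)\nu_t+\gamma q_1$.
  \item
    Compute $q_2,\ldots,q_{T+J}$ from \eqref{eq:chain} and query them.
  \item
    Take the least $t\le T$ with $\ip{g_t}{\mu_t}\le V$; it exists by Lemma \ref{lem:chain}.
    Append $(q_{t+1},\ldots,q_{t+J})$ to $\Lambda_t$,
    and empty $\Lambda_s$ for all $s>t$.
  \end{enumerate}
  The vector of lengths increases lexicographically at each step.
  So there are at most $R^T$ steps and $(T+J)R^T$ queries.

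  The forecast $q_t$ depends only on $\Lambda_1,\ldots,\Lambda_{t-1}$,
  and $\Lambda_t$ is emptied whenever one of these lists changes.
  Hence all members of $\Lambda_t$ are ladders over the current $q_t$.
  Let $\Lambda_t$ be the list that reaches length $R$.
  Put $q:=q_t$, and let $P$ be the average of the ladders in $\Lambda_t$.

  When a ladder with payoff $g$ entered this list, we had $\ip{g}{\mu_t}\le V$.
  This implies $g\le B$ and $\ip{g}{\nu_t}\le V/(1-\gamma)$,
  where $\nu_t$ was computed from the preceding members of the list.
  The Exponential Weights Theorem gives
  \[
    G(E,P)\le\frac{V}{1-\gamma}+B\sqrt{\frac{\ln m}{2R}}
    \le\frac{V}{1-\gamma}+V\gamma\le\frac{1+\epsilon}{b}.
    \qedhere
  \]
\end{proof}

To prove Theorem \ref{thm:queries}
we replace the disjoint sets $U_t$ of Theorem \ref{thm:infinite}
by a very long sequence of random, almost disjoint subsets of $\Omega$,
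which Forecaster can discover only one at a time.
Hidden paths go back to \cite{HPV},
paths through codewords appear in \cite{Rubinstein},
and the gradual disclosure of random vectors is in the spirit of \cite{Nemirovski}.
The difficulty here is that Sceptic can no longer bet on a whole segment of the sequence,
because its sets may cover $\Omega$.
For each $p$ he needs a short list of sets,
and this list must contain Reality's reply to every $q$ of which $p$ is a contamination.

The next lemma supplies such lists.
Its recursion on the depths of a binary tree
comes from differentially private algorithms for finding an interior point \cite{BNSV,KLMNS}.
We need a deterministic form, and prove it in full.
A \emph{weight} is a non-negative function $w$ on a finite set;
$w(A)$ is its sum over $A$, and $|w|$ is its total sum.
Put $\lg L:=\max(1,\lceil\log_2L\rceil)$.

\begin{lemma}\label{lem:list}
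  For every $L\ge1$ there is a map $z$
  from the weights $w$ on $\{1,\ldots,L\}$ with $|w|\ge1$ to the integers
  such that
  \[
    \min\supp w\le z(w)\le\max\supp w
  \]
  and, for every $C\ge1$ and every weight $W$ with $|W|\le C$, the set
  \[
    Z(W):=\bigl\{z(w) : |w|\ge1,\ |(w-W)^+|\le1/54\bigr\}
  \]
  has at most $(54C)^3\lg\lg\lg L$ elements.
\end{lemma}

\begin{proof}
  We show by induction on $r\ge0$ that the statement holds
  with the tolerance $3^{-r}/2$ in place of $1/54$ and with the bound $M_r(L,C)$, where
  \[
    M_0(L,C):=L,\qquad M_{r+1}(L,C):=18C\,M_r(\lg L,3C).
  \]
  The lemma is the case $r=3$.
  For $r=0$ take $z(w):=\min\supp w$.

  For the step from $r$ to $r+1$, put $k:=\lg L$,
  and let $z'$ be the map for $\{1,\ldots,k\}$ given by the inductive hypothesis.
  Dividing $w$ by $|w|$ preserves its support and does not increase $|(w-W)^+|$,
  so it suffices to treat $|w|=1$.
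  Identify $1,\ldots,L$ with the first $L$ leaves of the complete binary tree of depth $k$,
  and each node with the set of leaves below it.
  For a node $\sigma$ and $1\le j\le\operatorname{depth}\sigma$,
  let $\sigma_j$ be the node at depth $j$ on the path to $\sigma$,
  and let $\sigma^j$ be the sibling of $\sigma_j$.
  The nodes $\sigma^j$ partition the complement of $\sigma$.

  Start at the root, and move to the heavier child (the left one in a tie)
  as long as the current node has weight above $2/3$ and is not a leaf.
  The final node $\sigma$ has $w(\sigma)>1/3$.
  If it is a leaf, put $z(w):=\sigma$.
  Otherwise $w(\sigma)\le2/3$.
  Define $w'(j):=3w(\sigma^j)$ for $j\le\operatorname{depth}\sigma$,
  and $w'(j):=0$ for larger $j\le k$.
  Then $|w'|\ge1$; let $j:=z'(w')$.
  Since $\min\supp w'\le j\le\operatorname{depth}\sigma$,
  the support of $w$ has points both inside and outside the interval $\sigma_j$.
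  Hence an endpoint of $\sigma_j$ lies in $[\min\supp w,\max\supp w]$.
  Let $z(w)$ be the leftmost such endpoint.

  Now fix $W$, and let $|(w-W)^+|\le3^{-r-1}/2\le1/6$.
  Then $W(\sigma)>1/6$.
  The inclusion-minimal nodes of $W$-weight above $1/6$ are disjoint,
  so there are at most $6C$ of them,
  and $\sigma$ contains one of them, say $\xi$.
  If $\sigma$ is a leaf, then $z(w)=\xi$.
  Otherwise define $W'(j):=3W(\xi^j)$ for $j\le\operatorname{depth}\xi$,
  and $W'(j):=0$ for larger $j\le k$.
  This weight depends only on $W$ and $\xi$, and
  \[
    |W'|\le3C,\qquad |(w'-W')^+|\le3|(w-W)^+|\le3^{-r}/2.
  \]
  So for a given $\xi$ there are at most $M_r(k,3C)$ possible values of $j$,
  and $z(w)$ is an endpoint of $\xi_j$.
  Altogether $z(w)$ takes at most $6C(1+2M_r(k,3C))\le M_{r+1}(L,C)$ values.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:queries}]
  We may assume that $m$ is large.
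  Terms written $o(1)$ tend to zero as $m\to\infty$
  at a rate depending only on $\phi$ and $\delta$.
  Put
  \[
    \kappa:=\delta/4,\qquad
    L:=\lfloor2^{m/\log m}\rfloor+1,\qquad
    M:=1+(108/\kappa^2)^3\lg\lg\lg L,
  \]
  \[
    \theta:=\kappa/M,\qquad h:=1/(\theta^5m).
  \]
  Then $\theta=o(1)$ and $1/\theta=O(\log\log m)$.

  \smallskip\noindent\emph{The bet.}
  Let $A_1,\ldots,A_L$ be any subsets of $\Omega$.
  For a weight $\nu$ on $\Omega$, let $\hat\nu:=\min(\nu,h)$ pointwise,
  and define a weight on $\{1,\ldots,L\}$ by
  \[
    w_\nu(t):=\kappa^{-1}\bigl(\hat\nu(A_t)-\theta\bigr)^+.
  \]
  For a forecast $p$, put $W_p:=w_{p/\kappa}$ and $\ell(p):=\max\supp W_p$,
  with $\max\emptyset:=0$.
  Sceptic's list is
  \[
    I(p):=\{1\}\cup\bigl\{t+1 : t\in Z(W_p),\ t\le\min(\ell(p),L-1)\bigr\}.
  \]
  Define
  \[
    A_t^p:=\{\omega\in A_t:p(\omega)\le h\},
    \qquad
    H_p(t):=p\Bigl(\bigcup_{s\in I(p),\,s\ge t}A_s^p\Bigr).
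  \]
  Let $E_p(\omega):=\phi(H_p(t))$ for the largest $t\in I(p)$ with $\omega\in A_t^p$,
  and $E_p(\omega):=0$ if there is no such $t$.
  The outcomes whose largest index is $t$ have probability $H_p(t)-H_p(t+1)$,
  so \eqref{eq:fair} shows that $E$ is a bet.
  It is Borel, because the map $z$, and hence the map $p\mapsto I(p)$, is semialgebraic.
  By monotonicity,
  \begin{equation}\label{eq:pay}
    E_p\ge\phi(H_p(t))\ \text{ on }A_t^p,\qquad t\in I(p).
  \end{equation}

  \smallskip\noindent\emph{The choice of the sets.}
  Put each $\omega$ into each $A_t$ independently with probability $\theta^4$.
  Call the family \emph{regular} if
  \[
    |A_t|\ge\theta^4m/2
    \quad\text{and}\quad
    |A_s\cap A_t|\le2\theta^8m
    \qquad\text{for all }s\ne t.
  \]
  By Hoeffding's inequality, regularity fails with probability at most
  $Le^{-\theta^8m/2}+L^2e^{-2\theta^{16}m}=o(1)$.
  For a fixed $p$ and $\nu:=p/\kappa$,
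  the variable $\hat\nu(A_t)$ has mean at most $\theta^4/\kappa\le\theta/2$,
  and $\sum_\omega\hat\nu(\omega)^2\le h/\kappa$.
  Hoeffding's inequality now gives
  \begin{equation}\label{eq:guess}
    \Pr\{W_p(t)>0\}\le e^{-\kappa\theta^7m/2}.
  \end{equation}

  Fix the random numbers of the procedure.
  We may assume that it makes exactly $L-1$ queries.
  Consider an auxiliary run in which the $i$th query is answered
  by the bet built from $(A_1,\ldots,A_i,\emptyset,\ldots,\emptyset)$.
  Let $p_1,\ldots,p_{L-1}$ be the queries in this run and $p_L$ its output.
  Then $p_i$ depends only on $A_1,\ldots,A_{i-1}$.
  By \eqref{eq:guess}, outside an event of probability $L^2e^{-\kappa\theta^7m/2}=o(1)$
  we have, for the true family,
  \[
    W_{p_i}(t)=0\qquad\text{whenever }1\le i\le t\le L.
  \]
  In that case $W_{p_i}$ is the same for the true and the $i$th truncated family,
  and $I(p_i)\subseteq\{1,\ldots,i\}$.
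  So all the auxiliary answers are the true ones, the two runs coincide,
  and the output satisfies $\ell(p_L)<L$.
  Averaging over the random numbers and applying Fubini's theorem,
  we can fix a regular family for which
  \begin{equation}\label{eq:end}
    P\{p:\ell(p)=L\}=o(1).
  \end{equation}

  \smallskip\noindent\emph{Consequences of regularity.}
  Let $f\le h$ be a weight on $\Omega$, and let $Y\subseteq\{1,\ldots,L\}$.
  Since $n\le1+\binom n2$ for all integers $n\ge0$,
  and $f(A_s\cap A_t)\le2\theta^3$ for $s\ne t$,
  \begin{equation}\label{eq:disjoint}
    \sum_{t\in Y}f(A_t)\le|f|+|Y|^2\theta^3.
  \end{equation}
  Put $n_0:=\lceil2/(\kappa\theta)\rceil$, so that $n_0^2\theta^3=o(1)$.
  If $|\nu|\le1/\kappa$, then $\supp w_\nu$ has fewer than $n_0$ elements:
  otherwise \eqref{eq:disjoint}, applied to $\hat\nu$ and $n_0$ of them,
  would give $2/\kappa\le1/\kappa+o(1)$.
  Applying \eqref{eq:disjoint} to $Y=\supp W_p$, we obtain $|W_p|\le2/\kappa^2$.
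  By Lemma \ref{lem:list},
  \begin{equation}\label{eq:short}
    |I(p)|\le M\qquad\text{for all }p.
  \end{equation}
  Next let $p,q$ be forecasts and $\nu:=p/\kappa$.
  The weight $f:=(\hat q-\hat\nu)^+$ is at most $h$ and at most $(q-\nu)^+$,
  and $w_q(t)-W_p(t)\le f(A_t)/\kappa$ for every $t$.
  Applying \eqref{eq:disjoint} to $Y=\supp w_q$ gives
  \begin{equation}\label{eq:excess}
    |(w_q-W_p)^+|\le\kappa^{-1}|(q-p/\kappa)^+|+o(1).
  \end{equation}

  \smallskip\noindent\emph{Reality's reply.}
  Fix $q$. We define an index $\tau$ that does not depend on $p$.
  If $|w_q|<2$, put $\tau:=1$.
  Otherwise, for $i=1,2$, let $t_i$ be the largest $t$ with $w_q([t,L])\ge i$.
  The restriction $w$ of $w_q$ to $[t_2,t_1]$ has $|w|\ge1$; put $\tau:=z(w)+1$.
  In both cases
  \begin{equation}\label{eq:tail}
    \sum_{s\ge\tau}w_q(s)<2.
  \end{equation}
  Let
  \[
    Q:=\bigl\{p : |(q-p/\kappa)^+|\le\kappa/100,\ \ell(p)<L\bigr\},
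  \]
  and let $p\in Q$.

  We first check that $\tau\in I(p)$.
  This is clear if $\tau=1$.
  Otherwise \eqref{eq:excess} gives $|(w_q-W_p)^+|\le1/54$,
  and so $z(w)\in Z(W_p)$.
  It also gives $W_p([t_1,L])\ge1-1/54>0$,
  whence $z(w)\le t_1\le\ell(p)<L$, as required.

  Next we bound $H_p(\tau)$.
  Let $X$ be the union in its definition.
  On $X$ we have $p\le h$, and therefore $p\le(p-q)^++\hat q$.
  By \eqref{eq:short} and \eqref{eq:tail},
  \begin{align*}
    H_p(\tau)=p(X)
    &\le\dist(p,q)+\sum_{s\in I(p),\,s\ge\tau}\bigl(\kappa w_q(s)+\theta\bigr)\\
    &\le\dist(p,q)+2\kappa+M\theta
    =\dist(p,q)+3\kappa.
  \end{align*}

  Finally, fewer than $1/h=\theta^5m$ outcomes have $p(\omega)>h$,
  so $|A_\tau^p|\ge(1-2\theta)|A_\tau|$.
  By \eqref{eq:pay}, the average of $E_p$ over $A_\tau$
  is at least $(1-2\theta)\phi(\dist(p,q)+3\kappa)$.
  The set $A_\tau$ is the same for all $p\in Q$, and $E_p\ge0$ for all other $p$.
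  Hence
  \[
    G(E,P)\ge(1-2\theta)\int_Q\phi\bigl(\dist(p,q)+3\kappa\bigr)P(\dd p),
  \]
  which holds trivially if $Q$ is empty.

  It remains to compare integrands; by \eqref{eq:end} we need only consider $p$ with $\ell(p)<L$.
  If $\rho(p\mid q)\le1-\kappa$, then $q\le p/\kappa$, so $p\in Q$,
  and $\dist(p,q)+3\kappa\le\rho(p\mid q)+\delta$.
  If $\rho(p\mid q)>1-\kappa$, then $\phi(\rho(p\mid q)+\delta)=0$.
  As $\phi$ is bounded, this proves \eqref{eq:lower-share}.
  If $\dist(p,q)\le\delta/400=\kappa/100$,
  then $p\in Q$ and $\dist(p,q)+3\kappa\le\delta$.
  This proves \eqref{eq:lower-tv}.
\end{proof}

The exponent $m/\log m$ is optimal to within the logarithmic factor.

\begin{proposition}\label{prop:exponential}
  For fixed $x\in(0,1)$ and $\epsilon>0$,
  a randomized forecast with $\rho^*(P)\le x$ and $G(E,P)\le1+\epsilon$
  can be found with $2^{O(m)}$ queries.
\end{proposition}

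\begin{proof}
  Put $n:=\lceil2m/x\rceil$,
  and choose $\gamma\in(0,1)$ so that $v:=1/(1-\gamma)+\gamma$ satisfies $v^2\le1+\epsilon$.
  The rounded weight $c(p):=\lfloor np\rfloor/n$
  takes at most $\binom{n+m}{m}=2^{O(m)}$ values.
  For each value $c$ we find a randomized forecast $P_c$ supported by $\{p:p\ge c\}$
  such that $g_c:=\int E_p\,P_c(\dd p)$ satisfies $\ip{g_c}{p}\le v$ for all forecasts $p\ge c$.

  If $|c|=1$, concentrate $P_c$ at $c$.
  Otherwise $1-|c|\ge1/n$.
  Run the exponential weights rule with $B:=mn/\gamma$
  and $R:=\lceil B^2(\ln m)/\gamma^2\rceil$ on the functions $g_i:=E_{p_i}$, where
  \[
    p_i:=c+(1-|c|)\bigl((1-\gamma)\nu_i+\gamma/m\bigr).
  \]
  From $\ip{g_i}{p_i}\le1$ we get $g_i\le B$ and $\ip{g_i}{c+(1-|c|)\nu_i}\le1/(1-\gamma)$.
  By the Exponential Weights Theorem,
  the uniform distribution on $p_1,\ldots,p_R$ serves as $P_c$.

  Now $p\mapsto g_{c(p)}/v$ is a bet.
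  The Locality Theorem gives a randomized forecast $P'$
  with gain at most $v$ for this bet and with diameter at most $1/n$.
  Then $P:=\int P_{c(p)}\,P'(\dd p)$ has $G(E,P)\le v^2$.
  For any $p_0\in\D(P')$, all the weights $c(p)$, $p\in\D(P')$,
  dominate $(p_0-2/n)^+$, which has mass at least $1-x$.
  So $\rho^*(P)\le x$.
  Such a mixture can be found without further queries:
  for each set of values $c$ whose pointwise minimum has mass at least $1-x$,
  minimize the gain over the mixtures of the corresponding $P_c$ by linear programming.
\end{proof}

\section{Discussion}

The degree of the polynomial in Theorem \ref{thm:algorithm} grows as $\epsilon\to0$.
The theorem therefore holds Sceptic's gain per round to any fixed $1+\epsilon$ efficiently,
but it does not make the winning strategy of Corollary \ref{cor:game} efficient.
We do not know whether a number of queries polynomial in both $m$ and $1/\epsilon$ is enough.

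Two other questions remain open.
Theorem \ref{thm:uniform} gives up the weak$^*$ locality of \cite{Vovk},
and it may be possible to have both properties at once.
And for the constraint $\diam\D(P)\le x$ we know the price exactly only when $\Omega$ is infinite.
With limited queries, Corollary \ref{cor:queries} places it asymptotically
between $1/(1600x)$ and $1/x$.

\end{document}
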